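\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\nm}[1]{\mathrm{NM}_{#1}}
\begin{document}
\title{A One-Manipulation Proof of the Lower Bound for Tournaments with
Partially Transferable Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A One-Manipulation Proof}
\institute{}
\maketitle

\begin{abstract}
A tournament rule turns the results of a round robin among $n$ agents into a
lottery over winners. It is Condorcet consistent if an undefeated agent always
wins. Pennock, Schvartzman, and Xue call a rule 2-$\nm{\lambda}$-$\alpha$ if two
agents who reverse their match never gain, jointly, more than $\alpha$ plus
$\lambda$ times the larger of their losses. Their main impossibility theorem says
that for $n\ge3$, no Condorcet consistent rule has this property when
$\lambda<1-3\alpha$. They add up the constraints from three manipulations, and
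they write out the argument for monotone rules.

We prove the theorem for all Condorcet consistent rules from one manipulation.
If three agents form a cycle and beat everyone else, then the two of them least
likely to win can gain at least $1/3$, and at least as much as either of them
loses. We also give a short direct proof of the same authors' result that, for
fixed $\lambda$, the additive error $\alpha$ of the random single elimination
bracket does not vanish as $n$ grows.

\keywords{Tournaments \and Computational Social Choice.}
\end{abstract}

\section{Introduction}

A tournament records who beat whom after each of $n$ agents has played every
other agent once. A tournament rule reads this record and selects a winner,
possibly at random. A basic fairness requirement, Condorcet consistency, is that
an agent who won all her matches be selected. This requirement invites
collusion. An agent with a single defeat becomes the certain winner if the
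opponent responsible agrees to throw their match.

Whether the opponent agrees depends on what it costs her. Pennock, Schvartzman,
and Xue~\cite{PSX} model this with a selfishness parameter $\lambda\ge0$. They
call a rule 2-$\nm{\lambda}$-$\alpha$ if the joint gain of a colluding pair is
always at most $\alpha$ plus $\lambda$ times the larger individual loss. Their
leading result, which we take as the main theorem of their paper, is that no
Condorcet consistent rule on $n\ge3$ agents is 2-$\nm{\lambda}$-$\alpha$ for
$\lambda<1-3\alpha$ \cite[Theorem~2]{PSX}.

Their proof uses a three-cycle. Assuming the rule is monotone, meaning that no
agent profits from losing, it writes a weighted inequality for each match in the
cycle, adds the three inequalities, and solves for $\lambda$. Non-monotone rules
are left to casework that is not given.

We keep the three-cycle and replace the system of inequalities with one
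observation (Theorem~\ref{thm:main}). When two members of the cycle collude,
they take all the probability held by the third. If the third is the favorite,
then their gain is at least what either of them had to lose. The resulting proof
uses one manipulation, does not use monotonicity, and never asks which colluder
throws the match. It also shows a little more, since the same pair works for
every $\lambda$ and $\alpha$ in the stated range.

The original proof of the main theorem is already short, so the saving there is
in steps more than in lines. The longest argument in~\cite{PSX} concerns a
particular rule, the Randomized Single Elimination Bracket (RSEB). It shows that
for fixed $\lambda\ge1$, the additive error of RSEB does not tend to zero with
$n$ \cite[Theorem~7 and Appendix~A.1]{PSX}. That argument uses a compactness
reduction and four lemmas. As a second result (Theorem~\ref{thm:rseb}), we
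replace it with two elementary probability estimates, which give
$\alpha\ge\Omega(1/\log(\lambda+2))$ for all $\lambda\ge0$ and all $n$ that are
large enough in terms of $\lambda$. We do not revisit the other results
of~\cite{PSX}.

\subsection{Related Work}

Suksompong~\cite{Suk} surveys tournaments in computational social choice.
Altman, Procaccia, and Tennenholtz~\cite{APT} proved the case $\lambda=\alpha=0$
of the main theorem for deterministic rules, and Altman and Kleinberg~\cite{AK}
proved it for randomized rules. Schneider, Schvartzman, and Weinberg~\cite{SSW}
showed that $\alpha\ge1/3$ is necessary when $\lambda=0$, and that RSEB attains
this value. The tournament in our proof of Theorem~\ref{thm:main} is the one
they use, and they observe that some pair in the cycle wins with probability at
most $2/3$. What we add is that excluding the favorite also bounds the pair's
losses by its gain.

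Recently, Ding, Li, and Wang~\cite{DLW} constructed a monotone, Condorcet
consistent rule with $\lambda=2$ and $\alpha=0$. They recall the lower bound
$\lambda\ge1$ from the three-cycle \cite[Example~1]{DLW}. They also use the fact
that an agent cannot lose more probability than she holds, as we do. From it they
deduce that, when $\alpha=0$, a pair can multiply its probability by at most
$1+\lambda$ \cite[Proposition~1]{DLW}. Applied to a pair holding $2/3$, that
bound yields only $\lambda\ge1/2$.

The tournament in our proof of Theorem~\ref{thm:rseb} is the superman-kryptonite
tournament of~\cite{SSW}, padded with weak agents as in~\cite{PSX}. The plan of
comparing an inverse-linear probability that the superman loses with an
exponentially small probability that the kryptonite wins is also
from~\cite{PSX}. Our contribution is the direct derivation of the two estimates.

\section{Preliminaries}

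We use the model of~\cite{PSX}.

\begin{definition}[Tournament]
A tournament $T$ on $[n]=\{1,\dots,n\}$ specifies, for every two distinct
agents, which of them beats the other.
\end{definition}

\begin{definition}[Tournament rule]
A tournament rule $r$ on $n$ agents assigns to each tournament $T$ on $[n]$ a
probability distribution $(r_1(T),\dots,r_n(T))$. Agent $i$ wins $T$ with
probability $r_i(T)$.
\end{definition}

In~\cite{PSX}, a rule may also be a family with one member for each $n$, and the
family has a property when all its members do. An impossibility result for a
fixed $n$ therefore applies to families as well.

\subsection{Fairness Properties}

We need only the weakest of the fairness notions in~\cite{PSX}.

\begin{definition}[Condorcet consistency]
A rule $r$ is Condorcet consistent (CC) if $r_i(T)=1$ whenever $i$ beats every
other agent in $T$.
\end{definition}

\subsection{Non-manipulability Properties}

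\begin{definition}[Manipulation]
A manipulation consists of a tournament $T$ and two distinct agents $i,j$, who
reverse the result of their match to produce a tournament $T'$. Its gain $g$ and
its sacrifice $\ell$ are
\begin{align*}
  g    &= r_i(T')+r_j(T')-r_i(T)-r_j(T),\\
  \ell &= \max\{r_i(T)-r_i(T'),\ r_j(T)-r_j(T')\}.
\end{align*}
\end{definition}

\begin{definition}[2-non-manipulability up to $\alpha$ for $\lambda$]
Let $\lambda,\alpha\ge0$. A rule is 2-$\nm{\lambda}$-$\alpha$ if every
manipulation satisfies $g-\lambda\ell\le\alpha$. It is 2-$\nm{\lambda}$ if this
holds with $\alpha=0$.
\end{definition}

\subsection{Tournament Rules}

Only Theorem~\ref{thm:rseb} concerns a specific rule. The \textbf{Randomized
Single Elimination Bracket} rule (RSEB)~\cite{SSW} adds dummy agents, who lose
to all original agents, until there are $N=2^{\lceil\log_2n\rceil}$ agents. It
places them in uniformly random order on the leaves of a complete binary tree.
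At each internal node, the two agents arriving from its children meet, and the
one who beats the other advances. The agent who advances from the root wins.
An undefeated agent wins every bracket, so RSEB is CC.

\section{Lower Bounds}

We begin with the main theorem. Its second assertion is
\cite[Theorem~2]{PSX}.

\begin{theorem}\label{thm:main}
Every CC rule $r$ on $n\ge3$ agents admits a manipulation with $g\ge1/3$ and
$g\ge\ell$. Consequently, $r$ is not 2-$\nm{\lambda}$-$\alpha$ for any
$\lambda,\alpha\ge0$ with $\lambda<1-3\alpha$.
\end{theorem}

\begin{proof}
Let $T$ be a tournament in which three agents form a cycle and beat everyone
else. Name them $i,j,k$ so that $r_k(T)\ge r_i(T),r_j(T)$. If $i$ and $j$ reverse
their match, one of them becomes undefeated, so they gain
\[
  g=1-r_i(T)-r_j(T)\ge r_k(T).
\]
Thus $g$ is the largest of the three numbers $g,r_i(T),r_j(T)$. These sum to $1$,
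so $g\ge1/3$. No agent loses more than she had, so $g\ge\ell$. If
$\lambda<1-3\alpha$, then $g-\lambda\ell\ge(1-\lambda)g\ge(1-\lambda)/3>\alpha$.
\qed
\end{proof}

Taking $\alpha=0$ gives the statement announced in the abstract of~\cite{PSX}.

\begin{corollary}
If a CC rule on $n\ge3$ agents is 2-$\nm{\lambda}$, then $\lambda\ge1$.
\end{corollary}

The choice of pair matters. Suppose that $1$ beats $2$, $2$ beats $3$, and $3$
beats $1$, with winning probabilities $(2/3,0,1/3)$. The pair $\{1,2\}$ gains
$1/3$, which suffices when $\lambda=0$, but its sacrifice is $2/3$. The proof
selects $\{2,3\}$ instead.

Both inequalities in Theorem~\ref{thm:main} are tight for $n=3$. Consider the CC
rule that is uniform on each of the two cyclic tournaments. No pair gains in a
tournament with an undefeated agent, and every manipulation of a cyclic
tournament has $g=\ell=1/3$.

\begin{remark}
The summation proof in~\cite{PSX} can also be freed from monotonicity without
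casework. After each of its three reversals the colluders hold probabilities $1$
and $0$, which determines the sacrifice. That version still computes three
sacrifices, combines three constraints, and solves the result for $\lambda$. The
proof above avoids these steps and identifies the manipulating pair.
\end{remark}

We now turn to RSEB, for which a positive lower bound on $\alpha$ holds at every
$\lambda$.

\begin{theorem}\label{thm:rseb}
Let $\lambda\ge0$, and let $m$ be the least power of two with
$m\ge2\log_2(\lambda+1)+6$. If RSEB on $n\ge2m$ agents is
2-$\nm{\lambda}$-$\alpha$, then $\alpha\ge1/(8m)$.
\end{theorem}

\begin{proof}
Write $r$ for RSEB. Choose a superman $s$, a kryptonite $x$, and a set $M$ of
$m$ further agents. Let $T$ be a tournament in which $s$ beats all of $M$, all
of $M$ beat $x$, and $x$ beats $s$, while these $m+2$ agents beat everyone else.
The bracket has $N\ge2m$ leaves. Both estimates below hold conditionally on any
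position of $s$.

\emph{The kryptonite rarely wins.} Members of $M$ lose only to $s$ and to one
another. If the half of the bracket without $s$ contains a member of $M$, then a
member of $M$ reaches the final, and $x$ cannot win. Hence $x$ wins only if all
of $M$ lies in the same half as $s$, and
\[
  r_x(T)\le\prod_{t=1}^{m}\frac{N/2-t}{N-t}\le2^{-m}.
\]

\emph{The superman loses more often.} Let $b=N/(2m)$, a power of two with
$1\le b\le N/2$. Let $B$ be the sibling of the $b$-leaf subtree containing $s$.
If $B$ contains $x$ and no member of $M$, then $x$ wins $B$ and eliminates $s$ in
her next match. Now $x$ lies in $B$ with probability $b/(N-1)\ge1/(2m)$. Given
this, each member of $M$ lies in $B$ with probability
$(b-1)/(N-2)\le b/N=1/(2m)$. By the union bound, with conditional probability at
least $1/2$ none of them does. Hence
\[
  1-r_s(T)\ge\frac1{4m}.
\]

If $s$ and $x$ reverse their match, then $s$ is undefeated, so
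$g=1-r_s(T)-r_x(T)$ and $\ell=r_x(T)$. By the choice of $m$ we have
$2^{m/2}\ge8(\lambda+1)$, and $2^{m/2}\ge m$ because $m\ge4$. Therefore
\[
  \alpha\ge g-\lambda\ell\ge\frac1{4m}-\frac{\lambda+1}{2^m}\ge\frac1{8m}.
\]
\qed
\end{proof}

The RSEB assertion of \cite[Theorem~7]{PSX} follows with an explicit constant.

\begin{corollary}
Let $\lambda\ge0$ and let $f\ge0$ be non-increasing. If RSEB on $n$ agents is
2-$\nm{\lambda}$-$f(n)$ for every $n$, then for every $n$,
\[
  f(n)\ge\frac{1}{32\log_2(\lambda+1)+96}.
\]
\end{corollary}

\begin{proof}
With $m$ as in Theorem~\ref{thm:rseb}, we have
$f(n)\ge f(\max\{n,2m\})\ge1/(8m)$. By minimality,
$m<4\log_2(\lambda+1)+12$.
\qed
\end{proof}

\section{Discussion}

Theorem~\ref{thm:main} traces both constants in the bound
$\lambda\ge1-3\alpha$ to a single collusion against the favorite of a
three-cycle. The inequality $g\ge1/3$ is the additive bound of~\cite{SSW}, and
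the inequality $g\ge\ell$ is the selfishness bound of~\cite{PSX}. Since one
manipulation satisfies both, the whole trade-off between them follows.

Our argument does not decide the conjecture of~\cite{PSX} that a monotone,
Condorcet consistent, 2-$\nm{1}$ rule exists for every $n$. By
Theorem~\ref{thm:main} and the construction in~\cite{DLW}, the best $\lambda$
attainable for all $n$ lies between $1$ and $2$.

\end{document}
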